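# SHARP ITERATION COMPLEXITY OF THE PROJECTED PRP METHOD FOR OPTIMIZATION WITH CONVEX CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhou proved that the residuals $r_k$ of the projected PRP method satisfy $\liminf\|r_k\|=0$ if the level set is bounded and the gradient is Lipschitz continuous. We obtain an explicit iteration bound for the same algorithm, assuming only that the objective is bounded below and that its gradient is uniformly continuous on the convex hull of the level set. For Lipschitz gradients, the worst-case number of iterations needed to reach $\|r_k\|\le\varepsilon$ is $\Theta(\varepsilon^{-4})$ given a bound for the gradient on the level set, and $\Theta(\varepsilon^{-6})$ given a bound only at the initial point. Under Zhou's assumptions the smallest of the first $k$ residuals is $o(k^{-1/4})$, and a fixed concave quadratic problem in $R^{11}$ shows that this exponent is best possible. For Lipschitz gradients, changing one term of the line search gives $\sum\|r_k\|^2<\infty$ and an $O(\varepsilon^{-2})$ iteration bound, without restarts and without modifying the PRP formula.

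**Key words:** *PRP, projection, line search, global convergence, iteration complexity*

**Mathematics Subject Classification:** *90C30, 90C60*

## 1 Introduction

The Polak-Ribière-Polyak (PRP) method [11, 12] is a standard conjugate gradient method for smooth minimization. Its directions need not be descent directions, and its convergence theory for nonconvex functions usually rests on a safeguard. Gilbert and Nocedal [5] truncated the PRP parameter, while Grippo and Lucidi [7] kept the formula and enforced descent through the line search. Zhou [14] and Zhou and Li [16] kept the formula and used non-descent line searches.

In [15], Zhou extended the last approach to minimization over a closed convex set. His main result [15, Theorem 3.1] is that the projected gradient residuals satisfy $\liminf\|r_k\|=0$ when the level set is bounded and the gradient is Lipschitz continuous. It gives no rate.

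The complexity results we know for related methods require control of the direction at every iteration. For unconstrained problems, restart tests are used in [4, 10], and nonmonotone line searches along descent directions are analyzed in [6]. For convex constraints and Lipschitz gradients, Lapucci et al. [8] prove an $O(\varepsilon^{-2})$ bound for feasible gradient-related directions, including safeguarded momentum directions. Lapucci and Scuppa [9] prove convergence without Lipschitz continuity when the momentum term is damped during backtracking. These results do not cover the method of [15], whose directions are never tested or damped.

In this paper we determine the worst-case behavior of that method. Let $N(\varepsilon)$ be the first index with $\|r_k\|\le\varepsilon$, and let the objective be bounded below on the feasible set.

- If the gradient is uniformly continuous on the convex hull of the level set, we bound $N(\varepsilon)$ explicitly. Thus Zhou's conclusion holds without a bounded level set and without Lipschitz continuity. It improves to $\lim\|r_k\|=0$ if the gradients at the iterates stay away from zero (Theorem 3.4).
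- For Lipschitz gradients, the bound is $O(\varepsilon^{-6})$, and it is $O(\varepsilon^{-4})$ given a bound for the gradient on the level set (Corollary 3.5). Both orders are attained for every choice of the parameters (Theorem 4.1).
- Under the assumptions of [15], $\min_{j\le k}\|r_j\|=o(k^{-1/4})$. On one problem satisfying these assumptions, $\|r_k\|\ge ck^{-1/4}/\ln k$ for all $k\geq2$ (Theorem 4.4).
- For Lipschitz gradients, a different penalty term in the line search gives $\sum\|r_k\|^2<\infty$ (Theorem 3.6). This yields $\lim\|r_k\|=0$ and $N(\varepsilon)=O(\varepsilon^{-2})$, the order of the dimension-free lower bound for first-order methods [3].

All bounds count iterations, or equivalently gradient evaluations. The trial points of the line search are not counted.

Sect. 2 describes the method and its variant. Sect. 3 proves the convergence results and upper bounds, and Sect. 4 constructs the worst-case problems.

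## 2 The Projected PRP Method

Consider the problem
$$\min_{x\in\Omega}f(x),\tag{2.1}$$
where $\Omega\subseteq R^n$ is nonempty, closed and convex, and $f:R^n\to R$ is continuously differentiable with gradient $g$. We write $\|\cdot\|$ for the Euclidean norm, $P_\Omega$ for the projection onto $\Omega$, $g_k=g(x_k)$ and $y_k=g_{k+1}-g_k$. The PRP directions are
$$d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k,\qquad \beta_{k+1}=\frac{g_{k+1}^Ty_k}{\|g_k\|^2}.\tag{2.2}$$

**Definition 2.1.** The residual at $x_k\in\Omega$ is $r_k=P_\Omega(x_k-g_k)-x_k$. For $\varepsilon>0$, we set $N(\varepsilon)=\inf\{k\mid\|r_k\|\le\varepsilon\}$.

The residual vanishes exactly at the stationary points of (2.1), and $\|r_k\|\le\|g_k\|$. We also use the notation
$$x_k(\alpha)=P_\Omega(x_k+\alpha d_k),\quad p_k(\alpha)=\|x_k(\alpha)-x_k\|,\quad e_k=d_k+g_k,\quad u_k=\frac{\|d_k\|}{\|g_k\|},$$
and $p_k=\|x_{k+1}-x_k\|$.

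**Algorithm 1.** (The projected PRP method [15])

**Step 0.** Take $x_0\in\Omega$, $\delta>0$, $\rho\in(0,1)$, $0<\lambda_{\min}\le\lambda_{\max}<\infty$, and numbers $\eta_k>0$ with $\sum_k\eta_k\le\eta<\infty$. Put $k=0$.

**Step 1.** Stop if $r_k=0$.

**Step 2.** Form $d_k$ from (2.2) and take any $\sigma_k\in[\lambda_{\min},\lambda_{\max}]$.

**Step 3.** Let $\alpha_k$ be the largest $\alpha\in\{\sigma_k\rho^i\mid i=0,1,\ldots\}$ such that
$$f(x_k(\alpha))\le f(x_k)-\delta\|\alpha d_k\|^2+\eta_k.\tag{2.3}$$

**Step 4.** Put $x_{k+1}=x_k(\alpha_k)$, increase $k$ by one, and return to Step 1.

**Algorithm 2.** This is Algorithm 1 with (2.3) replaced by
$$f(x_k(\alpha))\le f(x_k)-\delta w_k^2\|x_k(\alpha)-x_k\|^2+\eta_k,\qquad w_k=\max\{1,u_k\}.\tag{2.4}$$

**Remark 2.2.** Both algorithms are well defined, since $r_k\ne0$ implies $g_k\neq0$, and $\eta_k>0$ makes all small stepsizes acceptable. Rule (2.3) penalizes the whole step $\alpha d_k$, including the part that the projection removes. This causes the slow convergence in Sect. 4. Rule (2.4) penalizes the actual displacement. Its weight shortens the step when $d_k$ is long relative to $g_k$, in the spirit of the scaled trial stepsizes of [7].

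The next two lemmas are known; see [2] and [8, Lemma 2.1].

**Lemma 2.3.** *A point $z\in\Omega$ equals $P_\Omega(x)$ if and only if $(x-z)^T(z'-z)\le0$ for all $z'\in\Omega$. The map $P_\Omega$ is nonexpansive.*

**Lemma 2.4.** *If $0<a<b$, then $p_k(a)\le p_k(b)\le(b/a)p_k(a)$.*

*Proof.* Let $s=x_k(a)-x_k$ and $s'=x_k(b)-x_k$. Lemma 2.3 gives $(d_k-s/a)^T(s'-s)\le0$ and $(d_k-s'/b)^T(s-s')\le0$. Adding these and using the Cauchy-Schwarz inequality, we get $(\|s'\|-\|s\|)(\|s'\|/b-\|s\|/a)\le0$, which is the assertion. □

**Lemma 2.5.** *For all $\alpha>0$,*
$$g_k^T(x_k(\alpha)-x_k)\le-\Big(\frac{p_k(\alpha)}{\alpha}-\|e_k\|\Big)p_k(\alpha),\tag{2.5}$$
$$p_k(\alpha)\ge\min\{\alpha,1\}\,(\|r_k\|-\|e_k\|).\tag{2.6}$$

*Proof.* Lemma 2.3 with $z'=x_k$ gives $d_k^T(x_k(\alpha)-x_k)\ge p_k(\alpha)^2/\alpha$. Since $g_k=e_k-d_k$, this proves (2.5). Nonexpansiveness gives $p_k(1)\ge\|r_k\|-\|e_k\|$, and (2.6) follows from Lemma 2.4. □

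## 3 Global Convergence

The iterates of both algorithms lie in the level set
$$\Omega_1=\{x\in\Omega\mid f(x)\le f(x_0)+\eta\}.$$

**Assumption 1.**

(i) $f$ is bounded below on $\Omega$.

(ii) $g$ is uniformly continuous on the convex hull $\operatorname{conv}\Omega_1$.

If $\Omega_1$ is bounded, Assumption 1 holds for every continuously differentiable $f$, by compactness. The assumptions of [15] require $\Omega_1$ to be bounded, and they also imply that $g$ is Lipschitz continuous on $\operatorname{conv}\Omega_1$.

Define
$$\Delta=f(x_0)+\eta-\inf_\Omega f,\qquad M=\sup_{x\in\Omega_1}\|g(x)\|\le\infty,$$
$$\omega(t)=\sup\{\|g(x)-g(x')\|\mid x,x'\in\operatorname{conv}\Omega_1,\ \|x-x'\|\le t\}.$$
Then $\omega(t)\to0$ as $t\to0$. Subdividing segments shows that $\omega(t)\le\lceil t/h\rceil\omega(h)$ for $t,h>0$, so $\omega$ is finite everywhere.

Let $D_k=f(x_k)-f(x_{k+1})+\eta_k$. Since $p_k\le\|\alpha_kd_k\|$ and $w_k\geq1$, both algorithms satisfy
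$$\delta p_k^2\le D_k,\qquad\sum_kD_k\le\Delta.\tag{3.1}$$

Given $\varepsilon>0$, choose any $h>0$ with $\omega(h)\le\varepsilon/10$, and set
$$\bar\alpha=\min\{\lambda_{\min},\rho\},\qquad\ell=\min\Big\{\rho h,\frac{3\bar\alpha\varepsilon}4\Big\},\qquad S=\frac{3\Delta}\varepsilon+\frac{2\Delta}{\delta\ell}.\tag{3.2}$$
Assumption 1 is in force in the next three lemmas. The first describes an iteration at which $d_k$ is close to $-g_k$.

**Lemma 3.1.** *In either algorithm, suppose that $\|r_k\|\ge\varepsilon$ and $\|e_k\|\le\varepsilon/4$.*

*(i) If $0<\alpha\le1$ and $p_k(\alpha)\le h$, then*
$$f(x_k)-f(x_k(\alpha))\ge\frac{\varepsilon p_k(\alpha)}3\ge\frac{\alpha\varepsilon^2}4.$$

*(ii) If $p_k<\ell$, then $\alpha_k'=\alpha_k/\rho$ is a rejected trial stepsize, $\alpha_k'<1$, and $p_k(\alpha_k')\le p_k/\rho<h$.*

*Proof.* (i) Let $s=x_k(\alpha)-x_k$ and $\varphi(\tau)=f(x_k+\tau s)$ for $\tau\in[0,1]$. By (2.6), $\|s\|\ge3\alpha\varepsilon/4$, which gives the second inequality. By (2.5), $g_k^Ts\le-\varepsilon\|s\|/2$. Whenever $\varphi(\tau)\le\varphi(0)$, the point $x_k+\tau s$ lies in $\Omega_1$, and therefore
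$$\varphi'(\tau)\le-\frac\varepsilon2\|s\|+\omega(h)\|s\|\le-\frac\varepsilon3\|s\|<0.$$
Let $\tau^*\in[0,1]$ be the largest number such that $\varphi\le\varphi(0)$ on $[0,\tau^*]$. Since $\varphi'(\tau^*)<0$, we must have $\tau^*=1$. Integration gives the first inequality.

(ii) If $\alpha_k\ge\bar\alpha$, then (2.6) gives $p_k\ge3\bar\alpha\varepsilon/4\ge\ell$. Hence $\alpha_k<\bar\alpha\le\min\{\sigma_k,\rho\}$, so $\alpha_k'$ was rejected and $\alpha_k'<1$. The last assertion follows from Lemma 2.4. □

We next count the iterations at which $d_k$ is far from $-g_k$. A short step makes the PRP parameter small; this is Property $(*)$ of Gilbert and Nocedal [5]. We quantify it with a logarithmic potential, which requires no upper bound on $\|g_k\|$ or $\|d_k\|$.

**Lemma 3.2.** *Let $K\le\infty$. Suppose that the iterations $k<K$ are carried out and satisfy $\|g_k\|\ge\varepsilon$. Then $\|e_k\|>\varepsilon/4$ for at most $2\Delta/(\delta h^2)$ indices $k<K$.*

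*Proof.* For $k+1<K$, put $q_k=\|y_k\|/\|g_k\|$. Then $q_k\le\lceil p_k/h\rceil/10$, and (2.2) gives
$$\|e_{k+1}\|\le\frac{\|g_{k+1}\|}{\|g_k\|}\|y_k\|u_k\le(1+q_k)\|y_k\|u_k,\qquad u_{k+1}\le1+q_ku_k.\tag{3.3}$$
Let $U_k=\max\{u_k,6/5\}$, so that $U_k\ge U_0=6/5$. There are three cases.

(a) $p_k\le h$ and $u_k\le2$. Here $\|y_k\|\le\varepsilon/10$ and $q_k\le1/10$. Hence $\|e_{k+1}\|\le0.22\,\varepsilon$ and $U_{k+1}=6/5\le U_k$.

(b) $p_k\le h$ and $u_k>2$. Here $u_{k+1}\le1+u_k/10\le3u_k/5$ and $6/5\le3u_k/5$. Hence $U_{k+1}\le3U_k/5$, and $\ln U_{k+1}\le\ln U_k-1/2$.

(c) $p_k>h$. Here $q_k\le p_k^2/(5h^2)$ and $U_{k+1}\le(1+q_k)U_k$. Hence $\ln U_{k+1}\le\ln U_k+p_k^2/(5h^2)$.

By (3.1), case (c) occurs at most $\Delta/(\delta h^2)$ times, and the increases of $\ln U_k$ add up to at most $\Delta/(5\delta h^2)$. Since $U_k\ge U_0$, case (b) occurs at most $2\Delta/(5\delta h^2)$ times. Finally, $e_0=0$, and $\|e_{k+1}\|>\varepsilon/4$ is possible only in cases (b) and (c). □

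**Lemma 3.3.** *Consider Algorithm 1 under the hypothesis of Lemma 3.2, and let*
$$J=\{k<K\mid\|r_k\|>\varepsilon\},\qquad E=\{k<K\mid\|e_k\|>\varepsilon/4\ \text{ or }\ p_k\ge\ell\}.$$
*Then*
$$|E|\le\frac{3\Delta}{\delta\ell^2},\qquad\sum_{k\in J}p_k\le S,\qquad D_k\ge\frac{\rho\varepsilon^4}{25\delta\|g_k\|^2}\quad\text{for }k\in J\setminus E.\tag{3.4}$$

*Proof.* The bound on $|E|$ follows from Lemma 3.2, (3.1) and $\ell<h$.

Let $k\in J\setminus E$. By Lemma 3.1(ii), $\alpha_k'$ violates (2.3), and Lemma 3.1(i) applies to it. Therefore
$$\frac{\alpha_k'\varepsilon^2}4\le f(x_k)-f(x_k(\alpha_k'))<\delta\|\alpha_k'd_k\|^2.$$
Since $\|d_k\|\le\|g_k\|+\varepsilon/4\le5\|g_k\|/4$, we get $\alpha_k>4\rho\varepsilon^2/(25\delta\|g_k\|^2)$. Applying Lemma 3.1(i) to $\alpha_k$ now gives
$$D_k\ge\frac{\varepsilon p_k}3\ge\frac{\alpha_k\varepsilon^2}4\ge\frac{\rho\varepsilon^4}{25\delta\|g_k\|^2}.$$
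The first of these inequalities also yields $\sum_{J\setminus E}p_k\le3\Delta/\varepsilon$. By the Cauchy-Schwarz inequality and (3.1), $\sum_Ep_k\le(|E|\Delta/\delta)^{1/2}\le2\Delta/(\delta\ell)$. Thus $\sum_Jp_k\le S$. □

We can now prove the main theorem.

**Theorem 3.4.** *Under Assumption 1, Algorithm 1 satisfies, for every $\varepsilon>0$,*
$$N(\varepsilon)\le\frac{3\Delta}{\delta\ell^2}+\frac{25\,\delta\Delta G^2}{\rho\,\varepsilon^4},\qquad G=\min\{M,\ \|g_0\|+\omega(S)\}<\infty,\tag{3.5}$$
*where $\ell$ and $S$ are given by (3.2). If the algorithm does not stop, then $\liminf_{k\to\infty}\|r_k\|=0$. If in addition $\liminf_{k\to\infty}\|g_k\|>0$, then $\lim_{k\to\infty}\|r_k\|=0$.*

*Proof.* Take $K=N(\varepsilon)$, which may a priori be infinite. For $k<K$ we have $\|g_k\|\ge\|r_k\|>\varepsilon$. So Lemma 3.3 applies, and $J$ contains every $k<K$. It follows that $\|x_k-x_0\|\le S$, and hence $\|g_k\|\le G$, for all $k<K$. By (3.1) and (3.4),
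$$|J\setminus E|\le\frac{25\delta\Delta G^2}{\rho\varepsilon^4}.$$
Adding the bound on $|E|$ proves (3.5).

If the algorithm does not stop, then every $r_k$ is nonzero, while $\inf_k\|r_k\|=0$ by (3.5). Hence $\liminf\|r_k\|=0$.

Suppose also that $\liminf\|g_k\|>0$. No $g_k$ vanishes, so $\inf_k\|g_k\|>0$. Fix $0<\varepsilon<\inf_k\|g_k\|$ and apply Lemma 3.3 with $K=\infty$. Then $\tau_k=\sum_{i\in J,\,i\ge k}p_i\to0$. Given $k$, let $j\ge k$ be the first index with $\|r_j\|\le\varepsilon$. We have $\|x_j-x_k\|\le\tau_k$, so nonexpansiveness gives
$$\|r_k\|\le\|r_j\|+2\|x_j-x_k\|+\|g_j-g_k\|\le\varepsilon+2\tau_k+\omega(\tau_k).$$
Thus $\limsup\|r_k\|\le\varepsilon$, and $\varepsilon$ can be arbitrarily small. □

**Corollary 3.5.** *Let $f$ be bounded below on $\Omega$, and let $\|g(x)-g(x')\|\le L\|x-x'\|^\nu$ on $\operatorname{conv}\Omega_1$, where $L>0$ and $0<\nu\le1$. Then Algorithm 1 satisfies, for $0<\varepsilon\le1$,*
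$$N(\varepsilon)\le C\big(\varepsilon^{-2/\nu}+\min\{M^2\varepsilon^{-4},\ \varepsilon^{-6}\}\big),\tag{3.6}$$
*where $C$ depends only on $L,\nu,\delta,\rho,\lambda_{\min}$ and on upper bounds for $\Delta$ and $\|g_0\|$. If $M<\infty$ and $\nu>1/2$, and in particular under the assumptions of [15], every infinite run satisfies*
$$\min_{j\le k}\|r_j\|=o(k^{-1/4}).\tag{3.7}$$

*Proof.* Take $h=(\varepsilon/(10L))^{1/\nu}$. Then $\ell^{-1}$ and $S$ are $O(\varepsilon^{-1/\nu})$, and $\omega(S)\le LS^\nu=O(\varepsilon^{-1})$. So (3.5) gives (3.6).

Now let $M<\infty$ and $\nu>1/2$, and put $t=\rho\varepsilon^4/(25\delta M^2)$. By (3.4) with $K=N(\varepsilon)$,
$$N(\varepsilon)\le O(\varepsilon^{-2/\nu})+\frac1t\sum_k\min\{D_k,t\}.$$
By dominated convergence the sum tends to zero with $t$, so $N(\varepsilon)=o(\varepsilon^{-4})$. The numbers $\varepsilon_k=\frac12\min_{j\le k}\|r_j\|$ are positive, tend to zero and satisfy $k<N(\varepsilon_k)$. Hence $k\varepsilon_k^4\to0$. □

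For Algorithm 2, we can control all the residuals at once.

**Theorem 3.6.** *Let $f$ be bounded below on $\Omega$, and let $g$ be Lipschitz continuous on $\operatorname{conv}\Omega_1$ with constant $L>0$. Then Algorithm 2 satisfies*
$$\sum_k\|r_k\|^2\le\frac{2\Delta}{\delta c^2},\qquad c=\min\Big\{\frac{3\bar\alpha}4,\frac\rho{10L},\frac\rho{4\delta}\Big\}.\tag{3.8}$$
*Hence at most $2\Delta/(\delta c^2\varepsilon^2)$ iterates have $\|r_k\|>\varepsilon$. If the algorithm does not stop, then $r_k\to0$ and every accumulation point of $\{x_k\}$ is stationary.*

*Proof.* Let $s_k=w_kp_k$ and $s_{-1}=0$. By (2.4), $\sum_ks_k^2\le\Delta/\delta$. It therefore suffices to show that $\max\{s_{k-1},s_k\}\ge c\|r_k\|$ whenever $r_k\ne0$.

Put $\varepsilon=\|r_k\|$ and $h=\varepsilon/(10L)$, so that $c\varepsilon\le\ell$. Suppose that $s_{k-1}<c\varepsilon$ and $s_k<c\varepsilon$. If $k\ge1$, then
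$$w_{k-1}\|y_{k-1}\|\le Ls_{k-1}\le\varepsilon/10\le\|g_k\|/10.$$
Thus $\|g_{k-1}\|\ge9\|g_k\|/10$. The first inequality in (3.3), which uses only (2.2), then gives $\|e_k\|\le\varepsilon/9$. This bound also holds for $k=0$, and it implies $w_k\le10/9$.

Since $p_k\le s_k<\ell$, Lemma 3.1(ii) shows that $\alpha_k'$ is rejected and that $p'=p_k(\alpha_k')$ satisfies $p'\le p_k/\rho<\varepsilon/(4\delta)$. But Lemma 3.1(i) gives
$$f(x_k)-f(x_k(\alpha_k'))\ge\frac{\varepsilon p'}3\ge\frac43\,\delta p'^2\ge\delta w_k^2p'^2.$$
So $\alpha_k'$ satisfies (2.4), a contradiction. This proves (3.8). The other assertions follow from (3.8) and the continuity of the residual. □

## 4 Worst-Case Results

We now show that the exponents $4$ and $6$ in (3.6), and the exponent $1/4$ in (3.7), cannot be improved for Lipschitz gradients. Summing (2.3) and using the Cauchy-Schwarz inequality, we see that Algorithm 1 always satisfies
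$$\sum_k\|\alpha_kd_k\|^2\le\frac\Delta\delta,\qquad\sum_{k<K}\|\alpha_kd_k\|\le\sqrt{K\Delta/\delta}.\tag{4.1}$$
In the examples below, the projection removes almost all of this length.

For $\kappa\in\{0,1\}$, consider first the planar problem
$$f(z,\xi)=(1+\kappa z)\xi-2\varepsilon z,\qquad\Omega=[0,1/\varepsilon]\times[0,1],\qquad x_0=(0,0).\tag{4.2}$$
Its gradient is 1-Lipschitz, and $f(x_0)-\inf_\Omega f=2$, so $\Delta=2+\eta$. For $\varepsilon\le1/2$ we have $\|g_0\|\le2$. If also $\kappa=0$, then $M\le2$.

**Theorem 4.1.** *Fix any parameters of Algorithm 1, and let $0<\varepsilon\le\min\{\frac12,\frac18\sqrt{\delta/\Delta}\}$ with $\Delta=2+\eta$. On the problem (4.2),*
$$N(\varepsilon)\ge\frac{\delta}{100\Delta}\,\varepsilon^{-4}\quad\text{if }\kappa=0,\qquad N(\varepsilon)\ge\frac{\delta}{1600\Delta}\,\varepsilon^{-6}\quad\text{if }\kappa=1.$$
*Consequently, among problems with a 1-Lipschitz gradient and $f(x_0)-\inf_\Omega f\le2$, the worst-case value of $N(\varepsilon)$ is $\Theta(\varepsilon^{-4})$ under the condition $M\le2$, and $\Theta(\varepsilon^{-6})$ under the condition $\|g_0\|\le2$.*

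*Proof.* We show by induction that $x_k=(z_k,0)$ and $d_k=(a_k,-b_k)$, where
$$b_k\ge m_k:=1+\kappa z_k,\qquad0<a_k\le\min\{2\varepsilon b_k,4\varepsilon\}.\tag{4.3}$$
Since $g(z,0)=(-2\varepsilon,1+\kappa z)$, this holds for $k=0$. If it holds for $k$, then $x_{k+1}=(z_{k+1},0)$, and (4.1) gives
$$0\le z_{k+1}-z_k\le\alpha_ka_k\le2\varepsilon\|\alpha_kd_k\|\le2\varepsilon\sqrt{\Delta/\delta}\le\frac14.$$
Hence $m_k\le m_{k+1}\le5m_k/4$ and
$$0\le\beta_{k+1}=\frac{m_{k+1}(m_{k+1}-m_k)}{m_k^2+4\varepsilon^2}\le\frac12.$$
The formulas $a_{k+1}=2\varepsilon+\beta_{k+1}a_k$ and $b_{k+1}=m_{k+1}+\beta_{k+1}b_k$ now give (4.3) for $k+1$.

By (4.3), $m_{k+1}(z_{k+1}-z_k)\le\frac54b_k\alpha_ka_k\le5\varepsilon\|\alpha_kd_k\|$. Let $K=N(\varepsilon)$, which is finite by Theorem 3.4. Then
$$z_K+\frac\kappa2z_K^2=\int_0^{z_K}(1+\kappa z)\,dz\le\sum_{k<K}m_{k+1}(z_{k+1}-z_k)\le5\varepsilon\sqrt{K\Delta/\delta}.$$
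On the other hand, $\|r_K\|=\min\{2\varepsilon,1/\varepsilon-z_K\}\le\varepsilon$ forces $z_K\ge1/(2\varepsilon)$. This proves both lower bounds. The matching upper bounds are (3.6) with $\nu=1$. □

The problem (4.2) changes with $\varepsilon$, and its diameter grows. It therefore does not exclude a rate better than (3.7) on each fixed problem. To exclude this, we fold a curve of infinite length into a bounded set and force the iterates to follow it. The construction starts from Assouad's snowflake embedding [1] and is in the spirit of Whitney's example [13].

For $t\ge3$, let
$$v(t)=\frac1{\ln t}\in(0,1),\qquad\psi(t)=\frac1{\sqrt t\,\ln t}\in(0,1).$$
Then $v'=-\psi^2$ and $\psi$ is decreasing. Moreover, for an absolute constant $C$,
$$|\psi'|+|\psi''|\le C\psi,\qquad\psi(s)\le C\psi(t)\quad\text{if }|s-t|\le1.\tag{4.4}$$
From here on, the value of $C$ may change from line to line.

**Lemma 4.2.** *There are a bounded smooth curve $\gamma:[4,\infty)\to R^{10}$ and a constant $C$ such that, for all $s,t\ge4$,*
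$$\psi(t)\le\|\gamma'(t)\|\le C\psi(t),\qquad\|\gamma''(t)\|\le C\psi(t),\tag{4.5}$$
$$\psi(t)|s-t|\le2\|\gamma(s)-\gamma(t)\|\qquad\text{if }|s-t|\le1,\tag{4.6}$$
$$\psi(t)+|v(s)-v(t)|^{1/2}\le C\|\gamma(s)-\gamma(t)\|\qquad\text{if }|s-t|\ge1.\tag{4.7}$$

*Proof.* Let $E_0,\ldots,E_3$ be the standard basis of $\mathbb C^4\cong R^8$, and put
$$W(\tau)=\sum_{m=0}^\infty2^{-m}\exp(\mathrm i\,4^m\tau)\,E_{m\bmod4},\qquad0\le\tau\le1.$$
We claim that, with $\theta=|\tau-\tau'|>0$,
$$\tfrac14\sqrt\theta\le\|W(\tau)-W(\tau')\|\le6\sqrt\theta.\tag{4.8}$$
The increment of the $m$th term has norm $2^{1-m}|\sin(4^m\theta/2)|\le\min\{2^m\theta,2^{1-m}\}$. Choose $j\ge0$ with $1\le4^j\theta<4$. Summing separately over $m\le j$ and $m>j$ gives the upper bound $2^{j+1}\theta+2^{1-j}\le6\sqrt\theta$. In the coordinate $j\bmod4$, the increment has modulus at least
$$2^{-j}\Big(2\sin\frac12-\frac4{15}-\frac2{15}\Big)\ge\frac{2^{-j}}2\ge\frac{\sqrt\theta}4,$$
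where the two subtracted terms account for $m=j-4,j-8,\ldots$ and for $m=j+4,j+8,\ldots$. This proves (4.8).

Let $A(t)=W(v(t))$ and $0<b\le1/2$. Let $V=A*\chi$, where $\chi\ge0$ is smooth, has integral one and is supported in $[-b,b]$. By (4.4), (4.8) and $v'=-\psi^2$, there is a constant $C_0$, independent of $b$, such that for $s,t\ge4$,
$$\|A(t-\tau)-A(t)\|\le C_0\sqrt b\,\psi(t)\qquad\text{if }|\tau|\le b,\tag{4.9}$$
$$\max\{\psi(s),\psi(t)\}\le C_0|v(s)-v(t)|^{1/2}\qquad\text{if }|s-t|\ge1.\tag{4.10}$$
In particular, $\|V(t)-A(t)\|\le C_0\sqrt b\,\psi(t)$. Fix $b$ so that $2C_0^2\sqrt b\le1/8$. Then (4.8) and (4.10) give
$$\|V(s)-V(t)\|\ge\tfrac18|v(s)-v(t)|^{1/2}\qquad\text{if }|s-t|\ge1.\tag{4.11}$$
For $j=1,2$ we have $V^{(j)}(t)=\int(A(t-\tau)-A(t))\chi^{(j)}(\tau)\,d\tau$, so (4.9) gives $\|V^{(j)}(t)\|\le C\psi(t)$.

Now set
$$\gamma(t)=(V(t),\ \psi(t)\cos t,\ \psi(t)\sin t).$$
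The upper bounds in (4.5) follow from the bounds on $V',V''$ and from (4.4). The last two coordinates give $\|\gamma'(t)\|\ge\psi(t)$ and $\|\gamma(s)-\gamma(t)\|\ge\psi(t)|\sin(s-t)|$, and the latter implies (4.6). Finally, (4.7) follows from (4.10) and (4.11). □

We lift this curve to a position slightly above a paraboloid. For $0<\mu\le1$ and $(z,\xi)\in R^{10}\times R$, define
$$\Gamma(t)=\Big(\gamma(t),\ \tfrac12\|\gamma(t)\|^2+\mu v(t)\Big),\qquad Q(t)=(\gamma(t),-1),$$
$$f(z,\xi)=\mu\Big(\xi-\tfrac12\|z\|^2\Big),\qquad\Omega=\overline{\operatorname{conv}}\,\Gamma([4,\infty)),\qquad x_0=\Gamma(4).\tag{4.12}$$
The set $\Omega$ is compact and $f$ is a concave quadratic, so the assumptions of [15] hold.

Let $\Lambda=\max\{1,\lambda_{\max}\}$. The constants $C$ below may depend on $\Lambda$, but not on $\mu$. Direct calculation and (4.5) give
$$g(\Gamma(t))=-\mu Q(t),\qquad1\le\|Q(t)\|\le C,\qquad Q(t)^T\Gamma'(t)=\mu\psi(t)^2,$$
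$$\psi(t)\le\|\Gamma'(t)\|\le C\psi(t),\qquad\|\Gamma''(t)\|\le C\psi(t).$$

**Lemma 4.3.** *The following holds for all sufficiently small $\mu>0$, with a threshold depending only on $\Lambda$. If $t\ge4$, $0<a\le\Lambda\mu$ and $\|e\|\le\mu^{3/2}\psi(t)$, then*
$$P_\Omega\big(\Gamma(t)+aQ(t)+ae\big)=\Gamma(s)\quad\text{for some $s$ with}\quad a\mu/C\le s-t\le2a\mu.$$

*Proof.* Let $\hat x=\Gamma(t)+aQ(t)+ae$. Consider $s=t+\theta$ with $0\le\theta\le2a\mu\le2\Lambda\mu^2\le1$. We have
$$\hat x-\Gamma(s)=aQ(s)+a\big(Q(t)-Q(s)+e\big)-\big(\Gamma(s)-\Gamma(t)\big),\tag{4.13}$$
and, by (4.4),
$$\|Q(s)-Q(t)\|\le\|\Gamma(s)-\Gamma(t)\|\le C\theta\psi(s),\qquad\|\Gamma(s)-\Gamma(t)-\theta\Gamma'(s)\|\le C\theta^2\psi(s).$$
Hence, for small $\mu$, the function $\varphi(s)=(\hat x-\Gamma(s))^T\Gamma'(s)$ satisfies
$$\big|\varphi(s)-a\mu\psi(s)^2+\theta\|\Gamma'(s)\|^2\big|\le C(a\theta+a\mu^{3/2}+\theta^2)\psi(s)^2\le\tfrac12a\mu\psi(s)^2.$$
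Since $\|\Gamma'\|\ge\psi$, this shows that $\varphi(t)>0>\varphi(t+2a\mu)$. Fix a zero $s=t+\theta$ of $\varphi$ in this interval. The same estimate gives $\theta\|\Gamma'(s)\|^2\ge\frac12a\mu\psi(s)^2$, so $\theta\ge a\mu/C$.

It remains to show that $P_\Omega(\hat x)=\Gamma(s)$. By (4.13),
$$\|a^{-1}(\hat x-\Gamma(s))-Q(s)\|\le C(\theta+\mu^{3/2}+\theta/a)\psi(s)\le C\mu\psi(s).$$
Since $\gamma$ is bounded, for small $\mu$ we can normalize the last coordinate and write
$$\hat x-\Gamma(s)=\lambda\,(\gamma(s)+\zeta,\,-1),\qquad\lambda>0,\quad\|\zeta\|\le C\mu\psi(s).$$
The equation $\varphi(s)=0$ becomes $\zeta^T\gamma'(s)=\mu v'(s)$. For every $\tau\ge4$,
$$\lambda^{-1}(\hat x-\Gamma(s))^T(\Gamma(\tau)-\Gamma(s))=H(\tau)-\tfrac12\|\gamma(\tau)-\gamma(s)\|^2,\tag{4.14}$$
where
$$H(\tau)=\zeta^T(\gamma(\tau)-\gamma(s))-\mu(v(\tau)-v(s)).$$

Note that $H(s)=H'(s)=0$. If $|\tau-s|\le1$, then Taylor's formula and (4.4)–(4.6) give
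$$|H(\tau)|\le C\mu\psi(s)^2(\tau-s)^2\le C\mu\|\gamma(\tau)-\gamma(s)\|^2.$$
If $|\tau-s|\ge1$, then (4.7) gives
$$|H(\tau)|\le C\mu\psi(s)\|\gamma(\tau)-\gamma(s)\|+\mu|v(\tau)-v(s)|\le C\mu\|\gamma(\tau)-\gamma(s)\|^2.$$
So for small $\mu$, (4.14) is nonpositive for all $\tau\ge4$. Passing to the closed convex hull, we obtain $(\hat x-\Gamma(s))^T(x-\Gamma(s))\le0$ for all $x\in\Omega$. Lemma 2.3 now gives $P_\Omega(\hat x)=\Gamma(s)$. □

**Theorem 4.4.** *For every $\lambda_{\max}>0$ there is $\mu>0$ with the following property. For any choice of the remaining parameters, Algorithm 1 does not stop on the problem (4.12), and there is $c>0$ such that*
$$\|r_k\|\ge\frac{c}{k^{1/4}\ln k}\qquad\text{for all }k\ge2.$$

*Proof.* We show by induction that, if $\mu$ is small enough in terms of $\Lambda$, then
$$x_k=\Gamma(t_k)\ \text{ for some }t_k\ge4,\qquad\|e_k\|\le\mu^{5/2}\psi(t_k).\tag{4.15}$$
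This holds for $k=0$ with $t_0=4$. Suppose that it holds for $k$. Lemma 4.3 with $a=\mu$ and $e=0$, together with (4.6), gives
$$\|r_k\|\ge\mu^2\psi(t_k)/C>0,\tag{4.16}$$
so the algorithm does not stop at $k$.

Since $d_k=\mu Q(t_k)+e_k$, we have $\mu/2\le\|d_k\|\le C\mu$. Lemma 4.3 with $a=\mu\alpha_k$ and $e=e_k/\mu$ gives $x_{k+1}=\Gamma(t_{k+1})$, where
$$0\le t_{k+1}-t_k\le2\mu^2\alpha_k\le2\Lambda\mu^2.\tag{4.17}$$
Therefore
$$|\beta_{k+1}|\le\frac{\|Q(t_{k+1})\|\,\|Q(t_{k+1})-Q(t_k)\|}{\|Q(t_k)\|^2}\le C\mu^2\psi(t_{k+1}).$$
It follows that $\|e_{k+1}\|=|\beta_{k+1}|\,\|d_k\|\le C\mu^3\psi(t_{k+1})$. The constant does not depend on $k$ or $\mu$, so (4.15) holds for $k+1$ once $C\sqrt\mu\le1$.

By (4.17), the bound $\|d_j\|\ge\mu/2$ and (4.1),
$$t_k\le4+4\mu\sum_{j<k}\|\alpha_jd_j\|\le4+4\mu\sqrt{k\Delta/\delta}.$$
Since $\psi(t)=1/(\sqrt t\ln t)$ is decreasing, the assertion follows from (4.16). □

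## 5 Conclusions

The projected PRP method of [15] reaches any prescribed residual within an explicit number of iterations, provided that the objective is bounded below and the gradient is uniformly continuous on the convex hull of the level set. For Lipschitz gradients, its worst-case iteration complexity is $\Theta(\varepsilon^{-4})$ given a gradient bound on the level set, and $\Theta(\varepsilon^{-6})$ given one only at the initial point. The exponent $4$ cannot be lowered even for a fixed problem with a compact feasible set. The loss relative to the projected gradient method comes from the line search, since the same PRP formula with the rule (2.4) needs only $O(\varepsilon^{-2})$ iterations.

We have not determined whether the term $\varepsilon^{-2/\nu}$ in (3.6) is sharp when it dominates. For Algorithm 1, we have proved $\lim\|r_k\|=0$ only when $\liminf\|g_k\|>0$.

## References

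[1] P. Assouad, Plongements lipschitziens dans $R^n$, *Bull. Soc. Math. France* 111 (1983) 429–448.

[2] P.H. Calamai and J.J. Moré, Projected gradient methods for linearly constrained problems, *Math. Program.* 39 (1987) 93–116.

[3] Y. Carmon, J.C. Duchi, O. Hinder and A. Sidford, Lower bounds for finding stationary points I, *Math. Program.* 184 (2020) 71–120.

[4] R. Chan-Renous-Legoubin and C.W. Royer, A nonlinear conjugate gradient method with complexity guarantees and its application to nonconvex regression, *EURO J. Comput. Optim.* 10 (2022) 100044.

[5] J.C. Gilbert and J. Nocedal, Global convergence properties of conjugate gradient methods for optimization, *SIAM J. Optim.* 2 (1992) 21–42.

[6] G.N. Grapiglia and E.W. Sachs, A generalized worst-case complexity analysis for non-monotone line searches, arXiv:1911.06072, 2019.

[7] L. Grippo and S. Lucidi, A globally convergent version of the Polak-Ribière conjugate gradient method, *Math. Program.* 78 (1997) 375–391.

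[8] M. Lapucci, G. Liuzzi, S. Lucidi, M. Sciandrone and D. Scuppa, Projected gradient methods with momentum, arXiv:2601.16683, 2026.

[9] M. Lapucci and D. Scuppa, Fully convergent projection-based methods with momentum under nonconvex geometric constraints, arXiv:2607.22510, 2026.

[10] A. Neumaier, M. Kimiaei and B. Azmi, Globally linearly convergent nonlinear conjugate gradients without Wolfe line search, *Numer. Algorithms* 97 (2024) 1607–1633.

[11] E. Polak and G. Ribière, Note sur la convergence de méthodes de directions conjuguées, *Rev. Fr. Inform. Rech. Oper.* 16 (1969) 35–43.

[12] B.T. Polyak, The conjugate gradient method in extreme problems, *USSR Comput. Math. Math. Phys.* 9 (1969) 94–112.

[13] H. Whitney, A function not constant on a connected set of critical points, *Duke Math. J.* 1 (1935) 514–517.

[14] W. Zhou, A short note on the global convergence of the unmodified PRP method, *Optim. Lett.* 7 (2013) 1367–1372.

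[15] W. Zhou, A projected PRP method for optimization with convex constraint, *Pacific J. Optim.* 17 (2021) 47–55.

[16] W. Zhou and D. Li, On the convergence properties of the unmodified PRP method with a non-descent line search, *Optim. Methods Softw.* 29 (2014) 484–496.
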